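# FIRST ORDER ASYMPTOTICS OF RATIONAL BARRIER METHODS FOR CONVEX OPTIMAL CONTROL PROBLEMS WITH GRADIENT STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study barrier methods for convex optimal control problems with a linear state equation, pointwise gradient bounds, and a Slater point. The error in the cost is known to be $O(\mu)$, where $\mu$ is the barrier parameter. For rational barriers of any order $r>1$ we show that it equals $\kappa_r\mu+o(\mu)$, and we express $\kappa_r$ through the absolutely continuous parts of the Lagrange multipliers. In particular, the error is $o(\mu)$ exactly when all multipliers are singular. If the control cost is uniformly convex of power $p$, the error in the control is $o(\mu^{1/p})$, and no better rate holds for the whole problem class. For the logarithmic barrier we obtain two-sided bounds. Under a bound on the measure of the almost active set, rational barriers converge in the cost with an order greater than one. For a standard test problem and $r>2$ we determine the exact orders.

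**Key words.** interior point method, central path, gradient constraints, singular multipliers, superconvergence

**AMS subject classifications.** 90C51, 49M05

## 1. Introduction

Bounds on the gradient of the state arise when an optimized process has to keep thermal or mechanical stresses below a threshold. Their Lagrange multipliers are in general only measures [4], so the constraint is usually regularized before the problem is solved. The error caused by this step decides how far the regularization parameter has to be driven.

One approach is Moreau–Yosida regularization. It covers gradient bounds [8], and for bounds on the state, refined rates are given in [9]. Another is the use of barriers, which preserve feasibility. For bounds on the state, Schiela [14] proved that the error in the cost is $O(\mu)$ and, for strongly convex costs, that the error in the control is $O(\sqrt\mu)$. Further work treats discretization [10], a posteriori estimates [17], self-concordant barriers [11], nonlinear ordinary differential equations [12], and complementarity and complexity estimates for nonsmooth problems [3].

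For gradient bounds, Schiela and Wollner proved the estimate $O(\mu)$ for the cost [16, Theorem 5.1]. They deduced the estimate $O(\mu^{1/p})$ for the control if the control cost is uniformly convex of power $p$ [16, Corollary 5.2]. One of their two experiments showed the predicted order. The other converged faster, and they asked whether this is an exception or whether the theory can be refined [16, section 6.1]. We know of no later answer, nor of a result that identifies the leading error term when the multipliers are measures.

Here we determine this term for barriers of order $r>1$, under exactly the assumptions of [16, Theorem 5.1]:

$$J(q_\mu,u_\mu)=J(\bar q,\bar u)+\mu\,\max_{m\in\Lambda}\int\rho_m^{1-1/r}\,dx+o(\mu).$$

In this formula $\Lambda$ is the set of Lagrange multipliers and $\rho_m$ is the density of the absolutely continuous part of $m$. Neither uniqueness of multipliers nor strict complementarity is needed. Thus the cost converges faster than predicted if and only if every multiplier is singular. The same argument improves $O(\mu^{1/p})$ to $o(\mu^{1/p})$ under the assumptions of [16, Corollary 5.2]. Under additional hypotheses on the solution we also quantify the faster convergence. For the test problem in question, with $r=6$, the exact orders are $6/5$ for the cost and $3/5$ for the control.

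The underlying ideas have finite dimensional predecessors. Bounding the error by the duality gap goes back to Fiacco and McCormick [6]. That the dual path selects a multiplier which optimizes a functional conjugate to the barrier is known from Auslender, Cominetti, and Haddou [2]; see also [1]. In function space the barrier gradients may concentrate on null sets, and the mass that does so drops out of the leading term.

Section 2 fixes the setting. Section 3 treats barrier functionals and an associated functional on measures, and section 4 collects estimates for the barrier problems. Section 5 contains the main results. In section 6 we apply them to the test problem and examine their sharpness.

## 2. Optimal control problems with gradient bounds

We work in the framework of [16]. Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, let $\Omega_C\subseteq\Omega$ be open and nonempty, and put $K=\overline\Omega_C$. The state space $U$ is a closed subspace of $C^1(K)\oplus L^2(\Omega\setminus K)$. The spaces $Q$ and $Z$ are reflexive Banach spaces, $Q^{\rm ad}\subseteq Q$ is closed and convex, and $\psi\in C(K)$ is strictly positive. The problem is

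$$\min_{q\in Q^{\rm ad},\,u\in W}J(q,u)=J_1(u)+J_2(q)\quad\text{s.t.}\quad Au=Bq,\quad|\nabla u|^2\le\psi\ \text{ on }K.\tag{2.1}$$

The next four assumptions are those of [16]. They are in force throughout.

*Assumption 1.* The linear operator $A:U\supset W\to Z^*$ has dense domain $W$ and a bounded inverse $Z^*\to U$. The operator $B:Q\to Z^*$ is linear and bounded.

*Assumption 2.* The functionals $J_1:U\to\mathbb R$ and $J_2:Q\to\mathbb R$ are convex, lower semicontinuous, and Gâteaux differentiable, with derivatives bounded on bounded sets. Moreover, $J_1$ is bounded below and $J_2$ is strictly convex.

*Assumption 3.* Either $Q^{\rm ad}$ is bounded or $J_2$ is coercive.

We write $S=A^{-1}B$ and introduce the reduced cost and the slack,

$$j(q)=J(q,Sq),\qquad s(q)=\psi-|\nabla Sq|^2\in C(K).$$

*Assumption 4.* There are $\check q\in Q^{\rm ad}$ and $\tau>0$ with $s(\check q)\ge\tau$ on $K$.

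A control $q\in Q^{\rm ad}$ is *feasible* if $s(q)\ge0$. Problem (2.1) has a unique solution $(\bar q,\bar u)$. We put $\bar s=s(\bar q)$ and denote the active set by $\mathcal A=\{\bar s=0\}$.

Two further assumptions are used only where stated. The first is the hypothesis of [16, Corollary 5.2].

*Assumption 5.* There are $c_0>0$, $p\ge2$, and a norm $\|\cdot\|$ on $Q$ with

$$c_0\|q_1-q_2\|^p\le J_2(q_1)+J_2(q_2)-2J_2\Big(\frac{q_1+q_2}2\Big)\qquad\forall\,q_1,q_2\in Q.$$

*Assumption 6.* This norm satisfies $\|\nabla Sq\|_{C(K)}\le C\|q\|$ for all $q\in Q$.

Let $\mathcal M_+$ be the cone of finite nonnegative Borel measures on $K$. For $m\in\mathcal M_+$ let $\rho_m$ be the density of its absolutely continuous part with respect to Lebesgue measure $|\cdot|$. We call $m$ *singular* if $\rho_m=0$ a.e.; this includes $m=0$. The Lagrangian

$$L(q,m)=j(q)-\int_Ks(q)\,dm$$

is convex in $q$, and the set of Lagrange multipliers is

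$$\Lambda=\{m\in\mathcal M_+\mid L(q,m)\ge j(\bar q)\ \ \forall\,q\in Q^{\rm ad}\}.$$

Taking $q=\bar q$, we see that $m\in\Lambda$ if and only if $m$ is concentrated on $\mathcal A$ and $\bar q$ minimizes $L(\cdot,m)$ on $Q^{\rm ad}$.

Constants $c,C>0$ do not depend on $\mu\in(0,1]$. We write $f\asymp g$ if $cg\le f\le Cg$ for all small $\mu$. Integrals without a domain are taken over $K$.

### 2.1. Examples

*Example 2.1* (distributed control; [16, Examples 2.1 and 5.1]). Let $\Omega_C=\Omega$ be of class $C^{1,1}$, and let $p>d$, $p\ge2$. Take $Q^{\rm ad}=Q=L^p(\Omega)$, the equation $-\Delta u=q$ with $u|_{\partial\Omega}=0$, and

$$J(q,u)=\tfrac12\|u-u^d\|_{L^2}^2+\tfrac1p\|q\|_{L^p}^p,\qquad u^d\in L^2(\Omega).$$

Assumptions 1–6 hold with the $L^p$-norm, by elliptic regularity and Clarkson's inequality.

*Example 2.2* (one control parameter). Let $\Omega_C=\Omega=(0,1)$, $U=\{u\in C^1[0,1]\mid u(0)=0\}$, and $W=U\cap H^2(0,1)$. Take $Q^{\rm ad}=Q=\mathbb R$, $Au=(u'',u'(0))\in L^2(0,1)\times\mathbb R$, $Bq=(0,q)$, and $J_1=0$. Then $s(q)=\psi-q^2$. Assumptions 1–4 hold for every coercive and strictly convex $J_2\in C^1(\mathbb R)$.

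## 3. Barrier functionals and a functional on measures

DEFINITION 3.1. *Let $r\ge1$ and $\mu>0$. For $v\in C(K)$ put $b(v;\mu)=\int l(v(x);\mu)\,dx$, where $l(t;\mu)=\infty$ for $t\le0$ and otherwise*

$$l(t;\mu)=-\mu\ln t\quad(r=1),\qquad l(t;\mu)=\frac{\mu^r}{(r-1)t^{r-1}}\quad(r>1).$$

*With $a=1-1/r$, define for $m\in\mathcal M_+$*

$$\Phi_r(m)=\int_{\{\rho_m>0\}}\rho_m^{\,a}\,dx.$$

Thus $\Phi_1(m)=|\{\rho_m>0\}|$, and $\Phi_r(m)=0$ exactly when $m$ is singular. Hölder's inequality gives

$$\Phi_r(m)\le|K|^{1/r}m(K)^a.\tag{3.1}$$

The structure of barrier subgradients is known from [14, Proposition 4.6]. We include the short argument for the part we need.

LEMMA 3.2. *Let $b(v;\mu)<\infty$ and $-m\in\partial b(v;\mu)$. Then $v\ge0$ on $K$ and $v>0$ a.e. Moreover, $m\in\mathcal M_+$, $\rho_m=(\mu/v)^r$, and the singular part of $m$ is concentrated on $\{v=0\}$. In particular, $\int v\,dm=\mu\Phi_r(m)$.*

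*Proof.* Finiteness of $b$ gives $v>0$ a.e. Since $K$ is the closure of an open set, $v\ge0$ everywhere. For continuous $\varphi\ge0$ we have $0\ge b(v+\varphi;\mu)-b(v;\mu)\ge-\int\varphi\,dm$, so $m\ge0$.

If $\varphi\in C(K)$ has compact support in $\{v>0\}$, then $t\mapsto b(v+t\varphi;\mu)$ is differentiable at $0$. Hence $\int\varphi\,dm=\int\varphi\,(\mu/v)^r\,dx$. This determines $m$ outside the null set $\{v=0\}$, and the remaining claims follow. ∎

For $r>1$ we shall repeatedly use the tangent inequality for the concave function $t^a$,

$$\sigma^a\le a\,\sigma\,t^{a-1}+(1-a)\,t^a\qquad(\sigma\ge0,\ t>0),\tag{3.2}$$

in which equality holds only for $\sigma=t$. The next proposition belongs to the classical semicontinuity theory for convex functionals of measures [7, 13]. We give a direct proof.

PROPOSITION 3.3. *Let $m_n\to m$ weakly\* in $\mathcal M_+$, and write $\rho_n=\rho_{m_n}$ and $\rho=\rho_m$.*

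(i) *If $r>1$, then $\limsup\Phi_r(m_n)\le\Phi_r(m)$.*

(ii) *Suppose that $\rho_n>0$ a.e. Then $\liminf\int\rho/\rho_n\,dx\ge|\{\rho>0\}|$. If $0\le\sigma\in L^1(K)$ and $\int\sigma/\rho_n\,dx$ is bounded, then $\sigma=0$ a.e. on $\{\rho=0\}$.*

*Proof.* Let $N$ be a Borel null set carrying the singular part of $m$. Let $E\subset K\setminus N$ be compact and $0\le v\in C(E)$. The extension of $v$ by zero is upper semicontinuous, so

$$\limsup\int_Ev\rho_n\,dx\le\limsup\int_Ev\,dm_n\le\int_Ev\,dm=\int_Ev\rho\,dx.\tag{3.3}$$

(i) Given $\varepsilon>0$, Lusin's theorem provides such a set $E$ with $|K\setminus E|<\varepsilon$ and $\rho|_E$ continuous. Apply (3.2) with $\sigma=\rho_n$ and $t=\rho+\varepsilon$, and then (3.3) with $v=(\rho+\varepsilon)^{a-1}$. This gives

$$\limsup\int_E\rho_n^a\,dx\le\int_E(\rho+\varepsilon)^a\,dx\le\Phi_r(m)+\varepsilon^a|K|.$$

Also $\int_{K\setminus E}\rho_n^a\,dx\le\varepsilon^{1/r}m_n(K)^a$, and $m_n(K)\to m(K)$. Now let $\varepsilon\to0$.

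(ii) Let $E\subset\{\rho>0\}\setminus N$ be compact with $\rho|_E$ continuous. By the Cauchy–Schwarz inequality,

$$|E|^2\le\int_E\frac{\rho}{\rho_n}\,dx\int_E\frac{\rho_n}{\rho}\,dx.$$

By (3.3) the last factor has upper limit at most $|E|$. Hence $\liminf\int\rho/\rho_n\,dx\ge|E|$, and $|E|$ can be taken arbitrarily close to $|\{\rho>0\}|$.

If instead $E\subset\{\rho=0\}\setminus N$ is compact, then (3.3) gives

$$\Big(\int_E\sqrt\sigma\,dx\Big)^2\le\int\frac{\sigma}{\rho_n}\,dx\int_E\rho_n\,dx\to0.$$

The last claim follows by inner regularity. ∎

## 4. Minimizers and multipliers of barrier problems

The following statement is [16, Theorems 4.1 and 4.3], with the adjoint state eliminated and the sign of the measure reversed.

THEOREM 4.1. *For $r\ge1$ and $\mu>0$ the functional $j(q)+b(s(q);\mu)$ has a unique minimizer $q_\mu$ on $Q^{\rm ad}$, and the minimum is finite. With $u_\mu=Sq_\mu$ and $s_\mu=s(q_\mu)$, there is a measure $m_\mu$ such that $-m_\mu\in\partial b(s_\mu;\mu)$ and*

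$$\langle j'(q_\mu),q-q_\mu\rangle+2\int\nabla u_\mu^T\nabla S(q-q_\mu)\,dm_\mu\ge0\qquad\forall\,q\in Q^{\rm ad}.\tag{4.1}$$

We fix one such measure for each $\mu$. By Lemma 3.2, $q_\mu$ is feasible and $\rho_\mu:=\rho_{m_\mu}=(\mu/s_\mu)^r$. The error in the cost and the duality gap are

$$e_\mu=J(q_\mu,u_\mu)-J(\bar q,\bar u)\ge0,\qquad g_\mu=\int s_\mu\,dm_\mu=\mu\,\Phi_r(m_\mu)>0.$$

For $m\in\mathcal M_+$ we also put

$$X_\mu(m)=\frac1\mu\int s_\mu\rho_m\,dx=\int\rho_m\,\rho_\mu^{a-1}\,dx.$$

LEMMA 4.2. *For $\mu\in(0,1]$ we have $m_\mu(K)\le C$ and*

$$e_\mu+\int\bar s\,dm_\mu\le g_\mu\le C\mu.\tag{4.2}$$

*Every sequence $\mu_n\to0$ has a subsequence along which $m_{\mu_n}$ converges weakly\*, and every such limit lies in $\Lambda$. Moreover, $s_\mu\to\bar s$ pointwise on $K$ as $\mu\to0$.*

*Proof.* By (4.1), $q_\mu$ minimizes the convex functional $L(\cdot,m_\mu)$ on $Q^{\rm ad}$. That is,

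$$L(q,m_\mu)\ge j(\bar q)+e_\mu-g_\mu\qquad\forall\,q\in Q^{\rm ad}.\tag{4.3}$$

Taking $q=\check q$ and using (3.1), we get

$$\tau\,m_\mu(K)\le j(\check q)-j(\bar q)+\mu|K|^{1/r}m_\mu(K)^a.$$

Since $a<1$, the masses are bounded, as already shown in [16, Theorem 4.4]. Hence $g_\mu\le C\mu$, and $q=\bar q$ in (4.3) gives (4.2). Weak\* convergent subsequences exist because $C(K)$ is separable. Passing to the limit in (4.3) for fixed $q$ shows that their limits lie in $\Lambda$.

By (4.2) and Assumptions 2 and 3, the controls $q_\mu$ are bounded. The feasible set is weakly closed and $j$ is weakly lower semicontinuous, so $\bar q$ is their only weak accumulation point as $\mu\to0$. Thus $q_\mu\rightharpoonup\bar q$, and $\nabla u_\mu(x)\to\nabla\bar u(x)$ for every $x\in K$. ∎

In particular, $\Lambda\ne\emptyset$. Each multiplier yields a lower bound for the error.

LEMMA 4.3. *For every $m\in\Lambda$,*

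$$\mu X_\mu(m)\le\int s_\mu\,dm\le e_\mu\le\mu\,\Phi_r(m_\mu).\tag{4.4}$$

*Under Assumption 5,*

$$c_0\|q_\mu-\bar q\|^p\le e_\mu-\mu X_\mu(m)\le e_\mu.\tag{4.5}$$

*Under Assumptions 5 and 6,*

$$\|s_\mu-\bar s\|_{C(K)}\le Ce_\mu^{1/p}.\tag{4.6}$$

*Proof.* The three inequalities in (4.4) follow from $s_\mu\ge0$, from $L(q_\mu,m)\ge j(\bar q)$, and from (4.2), respectively. Since $L(\cdot,m)-J_2$ is convex and $L(\bar q,m)=j(\bar q)$,

$$c_0\|q_\mu-\bar q\|^p\le L(q_\mu,m)+L(\bar q,m)-2L\Big(\frac{q_\mu+\bar q}2,m\Big)\le L(q_\mu,m)-j(\bar q)=e_\mu-\int s_\mu\,dm.$$

This proves (4.5). Finally, $|s_\mu-\bar s|\le2\sqrt\psi\,|\nabla(u_\mu-\bar u)|$ by feasibility, which gives (4.6). ∎

## 5. Asymptotics of the central path

For $r\ge1$ we define

$$\kappa_r=\sup_{m\in\Lambda}\Phi_r(m).$$

### 5.1. The leading term

We can now prove the main result.

THEOREM 5.1. *Let Assumptions 1–4 hold and let $r>1$.*

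(i) *The supremum $\kappa_r$ is finite and attained, and*

$$\lim_{\mu\to0}\frac{J(q_\mu,u_\mu)-J(\bar q,\bar u)}{\mu}=\lim_{\mu\to0}\frac{g_\mu}\mu=\kappa_r=\max_{m\in\Lambda}\int_K\rho_m^{1-1/r}\,dx.\tag{5.1}$$

(ii) *The absolutely continuous parts of all maximizers have the same density $\rho_*$. Every weak\* accumulation point of $m_\mu$ as $\mu\to0$ is a maximizer, and*

$$\frac{\mu}{\psi-|\nabla u_\mu|^2}\to\rho_*^{1/r}\quad\text{in }L^t(K)\quad\text{for }1\le t<r.$$

(iii) *If Assumption 5 also holds, then $\|q_\mu-\bar q\|=o(\mu^{1/p})$.*

*Proof.* Let $m\in\Lambda$. Integrate (3.2) with $\sigma=\rho_m$ and $t=\rho_\mu$, and use (4.4):

$$\Phi_r(m)\le aX_\mu(m)+(1-a)\Phi_r(m_\mu)\le\Phi_r(m_\mu).\tag{5.2}$$

Hence $\kappa_r\le\Phi_r(m_\mu)<\infty$ for every $\mu$.

Suppose that $\mu_n\to0$ and $m_{\mu_n}\to m_0$ weakly\*. Then $m_0\in\Lambda$, and Proposition 3.3(i) yields

$$\kappa_r\le\liminf\Phi_r(m_{\mu_n})\le\limsup\Phi_r(m_{\mu_n})\le\Phi_r(m_0)\le\kappa_r.$$

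So $m_0$ is a maximizer. By Lemma 4.2 every null sequence has a subsequence of this kind. Therefore $g_\mu/\mu=\Phi_r(m_\mu)\to\kappa_r$.

Now let $m_*$ be any maximizer. From (5.2) and (4.4),

$$\frac{\kappa_r-(1-a)\Phi_r(m_\mu)}a\le X_\mu(m_*)\le\frac{e_\mu}\mu\le\Phi_r(m_\mu).$$

Both outer terms tend to $\kappa_r$, which proves (i). It also follows that $e_\mu-\mu X_\mu(m_*)=o(\mu)$, so (4.5) gives (iii).

To finish (ii), put $\rho_*=\rho_{m_*}$ and

$$D(\sigma,t)=a\sigma t^{a-1}+(1-a)t^a-\sigma^a\ge0.$$

We have shown that

$$\int D(\rho_*,\rho_\mu)\,dx=aX_\mu(m_*)+(1-a)\Phi_r(m_\mu)-\kappa_r\to0.$$

For fixed $\sigma\ge0$, the convergence $D(\sigma,t_n)\to0$ forces $t_n\to\sigma$. This is clear for $\sigma=0$. For $\sigma>0$ it holds because $D(\sigma,\cdot)$ is continuous, vanishes only at $\sigma$, and tends to infinity at $0$ and at $\infty$.

Thus every null sequence has a subsequence along which $\rho_\mu\to\rho_*$ a.e., and so $\rho_\mu\to\rho_*$ in measure. Since limits in measure are unique, $\rho_*$ does not depend on the maximizer. The functions $\mu/s_\mu=\rho_\mu^{1/r}$ are bounded in $L^r(K)$, and Vitali's theorem gives their convergence in $L^t(K)$ for $t<r$. ∎

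COROLLARY 5.2. *Let Assumptions 1–4 hold. If all Lagrange multipliers are singular, then $e_\mu=o(\mu)$ for every $r>1$. Otherwise $e_\mu\asymp\mu$ for every $r>1$. The first case occurs in particular if $|\mathcal A|=0$.*

*Proof.* We have $\kappa_r=0$ exactly when $\rho_m=0$ for all $m\in\Lambda$, and all multipliers are concentrated on $\mathcal A$. ∎

*Remark 5.1.* The gap $g_\mu=(r-1)\,b(s_\mu;\mu)$ is computable. By (5.1), the corrected value $J(q_\mu,u_\mu)-g_\mu$ approximates the optimal cost up to $o(\mu)$ in both cases of the corollary.

For the logarithmic barrier the limit of $e_\mu/\mu$ need not exist; see section 6.3. The following holds instead.

THEOREM 5.3. *Let Assumptions 1–4 hold and let $r=1$. Then*

$$\kappa_1\le\liminf_{\mu\to0}\frac{e_\mu}\mu\le\limsup_{\mu\to0}\frac{e_\mu}\mu\le|\mathcal A|.\tag{5.3}$$

*If some $m\in\Lambda$ has $\rho_m>0$ a.e. on $\mathcal A$, then $e_\mu/\mu\to|\mathcal A|$, and under Assumption 5 also $\|q_\mu-\bar q\|=o(\mu^{1/p})$. Under Assumptions 5 and 6, $e_\mu=o(\mu)$ if and only if $|\mathcal A|=0$.*

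*Proof.* By (4.2), $e_\mu/\mu\le|K|-\int\bar s/s_\mu\,dx$. The integrand tends to $1$ on $K\setminus\mathcal A$, so Fatou's lemma gives the upper bound.

Let $\mu_n\to0$ and $m_{\mu_n}\to m_0\in\Lambda$ weakly\*. For every $m\in\Lambda$, (4.4) shows that $\int\rho_m/\rho_{\mu_n}\,dx\le|K|$. Proposition 3.3(ii) then gives $\Phi_1(m)\le\Phi_1(m_0)$, and hence

$$\liminf X_{\mu_n}(m_0)\ge\Phi_1(m_0)=\kappa_1.$$

Every null sequence has such a subsequence, so the lower bound follows from (4.4).

If some multiplier has positive density a.e. on $\mathcal A$, then $\kappa_1=|\mathcal A|$. In this case $e_{\mu_n}/\mu_n-X_{\mu_n}(m_0)\to0$ along each of these subsequences, and (4.5) gives the estimate for the control.

It remains to show that $e_\mu=o(\mu)$ implies $|\mathcal A|=0$ under Assumptions 5 and 6. Put $H(\mu)=-\int\ln s_\mu\,dx$. Comparing $q_\mu$ with $q_{2\mu}$ in the barrier problem for $\mu$ gives

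$$H(\mu)-H(2\mu)\le e_{2\mu}/\mu\to0.$$

Therefore $\limsup H(2^{-n})/n\le0$. On the other hand, $s_\mu\le C\mu^{1/p}$ on $\mathcal A$ by (4.6), and $s_\mu\le\max\psi$ everywhere. So $H(2^{-n})\ge n|\mathcal A|(\ln2)/p-C$, and $|\mathcal A|=0$. ∎

### 5.2. Orders greater than one

To quantify the first case of Corollary 5.2 we suppose that, for some $\theta>0$,

$$|\{x\in K\mid\bar s(x)\le t\}|\le Ct^\theta\qquad\forall\,t>0.\tag{5.4}$$

Conditions of this type have been used for control constraints; see, e.g., [15]. Note that (5.4) involves only the optimal state.

THEOREM 5.4. *Let Assumptions 1–4 and (5.4) hold, and let $r\ge1$.*

(i) *If $\theta<r-1$, then $e_\mu\le C\mu^\alpha$ with $\alpha=\dfrac r{r-\theta}$.*

(ii) *If $\theta>r-1$, $\theta\ne r$, and Assumptions 5 and 6 hold, then $e_\mu\le C\mu^\alpha$ with $\alpha=\dfrac{rp}{p-1+(r-\theta)_+}$.*

*In both cases $\alpha>1$, and $\|q_\mu-\bar q\|\le C\mu^{\alpha/p}$ under Assumption 5.*

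For the two excluded values of $\theta$ one may apply the theorem with any slightly smaller exponent, for which (5.4) remains true.

*Proof.* (i) For $t>0$, Fubini's theorem and (5.4) give

$$\int(\bar s+t)^{1-r}dx=(r-1)\int_0^\infty\frac{|\{\bar s\le\sigma\}|}{(\sigma+t)^{r}}\,d\sigma\le Ct^{\theta+1-r}.$$

By Lemma 4.2, $\int(\bar s+g_\mu)\rho_\mu\,dx\le Cg_\mu$. Hölder's inequality now yields

$$g_\mu=\mu\int\rho_\mu^a\,dx\le\mu\Big(\int(\bar s+g_\mu)\rho_\mu\,dx\Big)^{a}\Big(\int(\bar s+g_\mu)^{1-r}dx\Big)^{1/r}\le C\mu\,g_\mu^{\theta/r}.$$

Hence $e_\mu\le g_\mu\le C\mu^{r/(r-\theta)}$.

(ii) We may assume $e_\mu>0$. By (4.6), $w=(s_\mu-\bar s)_+$ is bounded by $t=Ce_\mu^{1/p}$. Since $\bar s>0$ a.e., (4.2) gives

$$e_\mu\le\int(s_\mu-\bar s)\rho_\mu\,dx\le\mu^r\int\frac{w}{(\bar s+w)^r}\,dx\le\mu^r\int\min\{\bar s^{\,1-r},\,t\,\bar s^{\,-r}\}\,dx.$$

Split the last integral into the sets $\{2^{i-1}t<\bar s\le2^it\}$, $i\in\mathbb Z$. By (5.4) it is at most

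$$C\sum_{i\le0}(2^it)^{\theta+1-r}+Ct\sum_{i\ge1,\ 2^{i-1}t<\max\bar s}(2^it)^{\theta-r}\le Ct^{1-(r-\theta)_+}.$$

Here we used $\theta>r-1$, $\theta\ne r$, and $t\le C$. Inserting the value of $t$ and solving for $e_\mu$ proves (ii). The estimate for the control follows from (4.5). ∎

Condition (5.4) is natural when the control does not act in the constrained region. The next result applies, for instance, to the Poisson equation with sources supported outside $\Omega_C$.

COROLLARY 5.5. *Let Assumptions 1–4 hold. Let $\Omega_C$ be connected with $C^2$ boundary, and let $\psi$ be constant. Suppose that $\bar u$ is harmonic and not affine in $\Omega_C$. Then (5.4) holds with $\theta=1$. In particular, $e_\mu\le C\mu^{r/(r-1)}$ for $r>2$.*

*Proof.* In $\Omega_C$ we have $\Delta\bar s=-2|D^2\bar u|^2$. So $\bar s$ is nonnegative, superharmonic, and not identically zero. It is therefore positive in $\Omega_C$.

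Write $\delta(x)=\operatorname{dist}(x,\partial\Omega_C)$. There is $R>0$ such that every $x\in\Omega_C$ with $\delta(x)<R/2$ lies in a ball $B_R(y)\subset\Omega_C$ with $\delta(x)=R-|x-y|$. On the compact set $\{x\in K\mid\delta(x)\ge R/2\}$ we have $\bar s\ge c$. As in Hopf's lemma, compare $\bar s$ on $B_R(y)\setminus B_{R/2}(y)$ with the radial harmonic function that equals $c$ on the inner sphere and $0$ on the outer one. This gives $\bar s\ge c'\delta$ on $K$ for some $c'>0$, and (5.4) follows. ∎

We next bound the error from below in terms of the dimension of a multiplier. The idea that an integral bound and smoothness together keep the slack away from zero comes from [14, Lemma 7.1]. Here it is applied to averages with respect to the multiplier, and the smoothness is controlled by the error itself.

THEOREM 5.6. *Let Assumptions 1–5 hold, let $\Omega_C$ be a Lipschitz domain, and suppose that*

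$$\|s(q)-\bar s\|_{W^{1,p}(\Omega_C)}\le C\|q-\bar q\|\quad\text{for all feasible }q.\tag{5.5}$$

*Let $0<k\le d$, $k<p$, and $0<\gamma\le(p-k)/(p-1)$. Suppose that some $m\in\Lambda\setminus\{0\}$ satisfies*

$$m(B_t(x))\le Ct^{d-k}\quad(x\in\mathbb R^d,\ t>0),\qquad\bar s\le C\operatorname{dist}(\cdot,\operatorname{supp}m)^\gamma\ \text{ on }K.$$

*If $r\ge1$ and $r>k/\gamma$, then $e_\mu\ge c\,\mu^{r/(r-k/\gamma)}$ for small $\mu$.*

*Proof.* For $x\in K$ and $0<t\le1$ let $M_tf(x)$ be the mean of $f$ over $K\cap B_t(x)$. This set has measure at least $ct^d$. For $f\ge0$, Fubini's theorem gives

$$\int t^{-d}\int_{B_t(x)}f\,dy\,dm(x)\le Ct^{-k}\int_{\mathbb R^d}f\,dy.\tag{5.6}$$

By (5.5) and (4.5), $w=s_\mu-\bar s$ has an extension to $W^{1,p}(\mathbb R^d)$ of norm at most $Ce_\mu^{1/p}$. Poincaré's inequality on $B_t(x)$ shows that

$$|M_tw(x)-M_{t/2}w(x)|^p\le Ct^{p-d}\int_{B_t(x)}|\nabla w|^p\,dy.$$

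With (5.6) we obtain $\|M_tw-M_{t/2}w\|_{L^p(m)}\le Ct^{1-k/p}e_\mu^{1/p}$. Sum over $t=2^{-i}h$, $i\ge0$. Since $k<p$ and $w$ is continuous on $K$,

$$\int|M_hw-w|\,dm\le Ch^{1-k/p}e_\mu^{1/p}\qquad(0<h\le1).$$

Moreover, $\int w\,dm\le e_\mu$ by (4.4), and $M_h\bar s\le Ch^\gamma$ on $\operatorname{supp}m$.

Let $e_\mu<\varepsilon\le1$ and choose $h=\varepsilon^{1/\gamma}$. The restriction on $\gamma$ gives $h^{1-k/p}\le\varepsilon^{1-1/p}$. Adding the three estimates yields $\int M_hs_\mu\,dm\le C\varepsilon$. Now apply Jensen's inequality to the probability measure $f\mapsto m(K)^{-1}\int M_hf\,dm$, and then use (5.6) and Lemma 4.2:

$$c\,\varepsilon^{-r}\le\int M_h(s_\mu^{-r})\,dm\le Ch^{-k}\int s_\mu^{-r}\,dx\le C\varepsilon^{-k/\gamma}\mu^{-r}.$$

Thus $\varepsilon^{r-k/\gamma}\ge c\mu^r$. Letting $\varepsilon\downarrow e_\mu$ completes the proof. ∎

*Remark 5.2.* With $u=Sq$ we have

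$$\nabla(s(q)-\bar s)=-2D^2(u-\bar u)\nabla u-2D^2\bar u\,\nabla(u-\bar u),\tag{5.7}$$

and $|\nabla u|^2\le\psi$ for feasible $q$. Hence (5.5) always holds in Example 2.1.

## 6. Exact orders and sharpness

We first treat the problem that prompted the question in [16]. We then show that Theorems 5.1(iii), 5.3, and 5.4 are sharp.

### 6.1. The test problem

The problem of [16, section 6.1] is taken from [5]. Let $\Omega_C=\Omega=B_2(0)\subset\mathbb R^2$, and let $\chi$ be the characteristic function of the unit disk $B_1$. One minimizes $\frac12\|u-u^d\|_{L^2}^2+\frac12\|q\|_{L^2}^2$ subject to

$$-\Delta u=q+2\chi,\qquad u|_{\partial\Omega}=0,\qquad|\nabla u|^2\le\tfrac14,\qquad|q|\le2.$$

Here $u^d$ solves $-\Delta u^d=\chi$ with zero boundary values. The solution is $\bar q=-\chi$, $\bar u=u^d$.

If $q+2\chi\in L^3(\Omega)$ is regarded as the control, Assumptions 1–4 hold, with the Slater point $q=-2\chi$. Assumption 5 holds with $p=2$ and the $L^2$-norm.

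THEOREM 6.1. *For this problem and every $r>2$,*

$$J(q_\mu,u_\mu)-J(\bar q,\bar u)\asymp\mu^{r/(r-1)},\qquad\|q_\mu-\bar q\|_{L^2}\asymp\mu^{r/(2r-2)}.$$

*Proof.* Put $\varepsilon=\mu^{r/(r-1)}$. We have $|\nabla\bar u(x)|=\frac12\min\{|x|,1/|x|\}$, so $\bar s$ is comparable to the distance from the unit circle. Theorem 5.4(i) with $\theta=1$ gives both upper bounds.

Let $m$ be arc length on the unit circle. For a variation $\delta q$ with corresponding state variation $\delta u$, the derivative of $L(\cdot,m)$ at $\bar q$ is

$$\int_\Omega\bar q\,\delta q\,dx+2\int\nabla\bar u^T\nabla\delta u\,dm=\int_{B_1}\Delta\delta u\,dx-\int_{\partial B_1}\partial_n\delta u\,dm=0.$$

Hence $m\in\Lambda$. Since $D^2\bar u$ is bounded, (5.7) and $H^2$-regularity give (5.5). Theorem 5.6 with $k=\gamma=1$ yields $e_\mu\ge c\varepsilon$.

It remains to bound the error in the control from below. By uniqueness, $q_\mu$ and $u_\mu$ are radial. Let $v(t)$ be the negative radial derivative of $u_\mu$ at $|x|=t$, so that

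$$v(t)=\frac1t\int_0^t(q_\mu+2\chi)(\sigma)\,\sigma\,d\sigma.$$

The control bounds imply that $v$ and $s_\mu=\frac14-v^2$ are Lipschitz continuous, uniformly in $\mu$. For $t\in[\frac12,\frac32]$ we get

$$C\ge m_\mu(K)\ge c\mu^r\int_0^{1/2}\big(s_\mu(t)+C\sigma\big)^{-r}d\sigma\ge c\mu^rs_\mu(t)^{1-r}.$$

So $s_\mu\ge c\varepsilon$ on this annulus. By Lemma 3.2, $m_\mu$ is absolutely continuous there, with density at most $C(\mu/\varepsilon)^r=C/\varepsilon$.

For radial $\delta q$, the radial derivative of $\delta u$ at $x$ equals $-(2\pi|x|)^{-1}\int_{|y|<|x|}\delta q\,dy$. Insert radial controls into (4.1) and apply Fubini's theorem. This shows that $q_\mu$ is the pointwise projection of $-z_\mu$ onto $[-2,2]$, where

$$z_\mu(y)=\big((-\Delta)^{-1}(u_\mu-u^d)\big)(y)+\int_{|x|>|y|}\frac{v(|x|)}{\pi|x|}\,dm_\mu(x).$$

The first term is uniformly Lipschitz continuous. On the annulus the second has Lipschitz constant at most $C/\varepsilon$, and hence so has $q_\mu$. But $\bar q$ jumps by $1$ across the unit circle. Therefore $|q_\mu-\bar q|\ge\frac14$ on an annulus of width $c\varepsilon$ on one side of the circle, and $\|q_\mu-\bar q\|_{L^2}^2\ge c\varepsilon$. ∎

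For the value $r=6$ used in [16], the exact orders are $6/5$ and $3/5$. So the undiscretized problem does converge faster than predicted there. However, the slopes of about $3/2$ and $1$ observed on finite element meshes are not its asymptotic orders.

### 6.2. The estimate for the control

The little-$o$ in Theorem 5.1(iii) cannot be replaced by any rate, even for the model problem.

THEOREM 6.2. *Let $p\ge2$ and $r>1$, and let $\omega:(0,1]\to(0,\infty)$ satisfy $\omega(\mu)\to0$ as $\mu\to0$. There are data $u^d$ and $\psi$ for Example 2.1 on $\Omega=(0,5)$ such that*

$$\limsup_{\mu\to0}\frac{\|q_\mu-\bar q\|_{L^p}}{\omega(\mu)\,\mu^{1/p}}=\infty.$$

*Proof.* We construct a multiplier that oscillates on a sequence of scales. For $n\ge1$ choose positive integers $N_n$, and put

$$h_n=\frac{2^{-n}}{2\pi N_n},\qquad\mu_n=h_n^{p/(p-1)}.$$

Take $N_n$ so large that $\omega(\mu_n)^p\le4^{-n}$. On $I_n=(1+2^{-n},1+2^{1-n})$ let

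$$\zeta_1(x)=h_n\sin\big((x-1-2^{-n})/h_n\big),$$

and let $\zeta_1=0$ outside these intervals. Then $\zeta_1$ is Lipschitz continuous with $|\zeta_1'|\le1$, and $I_n$ consists of $N_n$ periods. The control $q_1=|\zeta_1|^{1/(p-1)}\operatorname{sign}\zeta_1$ has $L^1$-norm at most $1$, so $|(Sq_1)'|\le1$.

Choose $0\le\zeta_0\in C_c^\infty(3,4)$, scaled so that $q_0=\zeta_0^{1/(p-1)}$ satisfies $(Sq_0)'=2$ on $[0,3]$. Put $\bar q=q_0+q_1$ and $\bar u=S\bar q$. Then $1\le\bar u'\le3$ on $[0,3]$. Choose $0\le\eta\in C_c^\infty(0,3)$ with $\eta=2$ on $[1,2]$, and define

$$\psi=\max\{(\bar u')^2,1\},\qquad u^d=\bar u-\eta'-\zeta_0'',\qquad\rho=\frac{\eta-\zeta_1'}{2\bar u'}\ \text{ on }[0,3],\quad\rho=0\ \text{ elsewhere}.$$

The control $\bar q$ is feasible, and $\rho\ge0$ is supported where the constraint is active. Since $|\bar q|^{p-2}\bar q=\zeta_0+\zeta_1$, the derivative of $L(\cdot,\rho\,dx)$ at $\bar q$ is

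$$\int(\zeta_0'+\zeta_1'+2\rho\bar u')\,\delta u'\,dx+\int(\eta'+\zeta_0'')\,\delta u\,dx=0.$$

Thus $\bar q$ is the optimal control.

We claim that there is $c>0$ such that, for all large $n$ and each of the $N_n$ periods $T\subset\overline I_n$,

$$\int_T|q_{\mu_n}-\bar q|^p\,dx\ge c\,\mu_nh_n.\tag{6.1}$$

Summing over the periods then gives $\|q_{\mu_n}-\bar q\|_{L^p}^p\ge c\,2^{-n}\mu_n\ge c\,2^n\omega(\mu_n)^p\mu_n$, which proves the theorem.

Suppose that (6.1) fails. Then, along a subsequence, there are periods $T_n=x_n+h_n[0,2\pi]$ such that

$$y_n(t)=h_n^{-1/(p-1)}(q_{\mu_n}-\bar q)(x_n+h_nt)\to0\quad\text{in }L^p(0,2\pi).$$

With $\zeta_\mu=|q_\mu|^{p-2}q_\mu$ it follows that $h_n^{-1}\zeta_{\mu_n}(x_n+h_nt)\to\sin t$ in $L^1(0,2\pi)$.

Since $Q^{\rm ad}=Q$, (4.1) is an equation. In the sense of distributions it gives

$$\zeta_\mu'+2u_\mu'm_\mu=F_\mu,\qquad F_\mu'=u_\mu-u^d.$$

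The functions $F_\mu$ are uniformly Lipschitz continuous. Testing the first equation with a fixed test function of integral one shows that they are also uniformly bounded. Along a further subsequence, $F_{\mu_n}(x_n+h_nt)$ therefore converges uniformly to a constant $F$. Define nonnegative measures $\nu_n$ on $(0,2\pi)$, for large $n$, by

$$\int_0^{2\pi}\varphi\,d\nu_n=\frac1{h_n}\int_{T_n}\varphi\Big(\frac{x-x_n}{h_n}\Big)\,2u_{\mu_n}'\,dm_{\mu_n}.$$

They are nonnegative because $u_\mu'\to\bar u'$ uniformly, by (4.5). The rescaled equation shows that

$$\nu_n\to F-\cos t\quad\text{in the sense of distributions.}\tag{6.2}$$

On the other hand, $V_n(t)=\mu_n^{-1}(\bar u'-u_{\mu_n}')(x_n+h_nt)$ is nonnegative by feasibility, and $V_n'=y_n$. Along a subsequence, $V_n$ thus tends uniformly to a constant $V\in[0,\infty]$. On $T_n$ both $\bar u'$ and $u_{\mu_n}'$ tend uniformly to $\beta=\bar u'(1)\ge1$. By Lemma 3.2 the absolutely continuous part of $\nu_n$ has the density

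$$2u_{\mu_n}'\big((\bar u'+u_{\mu_n}')V_n\big)^{-r},$$

with the derivatives evaluated at $x_n+h_nt$.

If $V=0$, this density tends uniformly to infinity, contradicting (6.2). If $V\in(0,\infty]$, then $\nu_n$ has no singular part for large $n$ and converges to the constant $2\beta(2\beta V)^{-r}$, read as $0$ if $V=\infty$. This also contradicts (6.2), and (6.1) is proved. ∎

### 6.3. The remaining bounds

Both of the following constructions use Example 2.2.

*Example 6.1* (every exponent in Theorem 5.4 is attained). Let $\theta>0$ with $\theta\notin\{r-1,r\}$, and take

$$\psi(x)=1+x^{1/\theta},\qquad J_2(q)=\tfrac1p|q-1|^p-2\lambda q.$$

Here $\lambda=1$ if $\theta<r-1$, and $\lambda=0$ otherwise. Then $\bar q=1$, and Assumptions 1–6 and (5.4) hold. With $t=1-q_\mu\to0$, condition (4.1) reads

$$t^{p-1}+2\lambda=2q_\mu\,m_\mu(K).$$

We have $t>0$. Indeed, $t=0$ would make $\rho_\mu$ nonintegrable if $\lambda=1$, and would force $m_\mu=0$ if $\lambda=0$. Consequently

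$$m_\mu(K)=\mu^r\int_0^1\big(x^{1/\theta}+2t-t^2\big)^{-r}dx\asymp\mu^rt^{-(r-\theta)_+}.$$

For $\lambda=1$ this gives $e_\mu\asymp t\asymp\mu^{r/(r-\theta)}$. For $\lambda=0$ it gives $e_\mu\asymp t^p\asymp\mu^{rp/(p-1+(r-\theta)_+)}$.

*Example 6.2* (both bounds in (5.3) are attained in one problem). Let $r=1$, $\psi=1$, and $J_2(q)=\phi(1-q)$, where $\phi$ is even and $\phi(0)=0$. For $n\ge2$ put $t_n=1/n!$ and $\tilde t_n=(1-1/n)t_n$. Let $\phi'$ be piecewise linear between these nodes, with

$$\phi'(t_n)=t_n,\qquad\phi'(\tilde t_n)=t_n/n,\qquad\phi'(t)=t\ \text{ for }t\ge t_2.$$

Then $\phi$ is coercive, strictly convex, and continuously differentiable, with $\phi'(0)=0$. Hence $\bar q=1$, $\Lambda=\{0\}$, $\kappa_1=0$, and $|\mathcal A|=1$.

By (4.1), each small $t>0$ equals $1-q_\mu$ for $\mu=t\phi'(t)(2-t)/(2-2t)$. Thus

$$\frac{e_\mu}\mu=(1+o(1))\,\frac{\phi(t)}{t\phi'(t)}.$$

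At $t=t_n$ the last quotient is at most $2/n$. At $t=\tilde t_n$ it is at least $(1-t_{n+1}/\tilde t_n)\,n/(n+1)$, which tends to $1$. So $e_\mu/\mu$ has lower limit $0$ and upper limit $1$. In particular, the restriction $r>1$ in Theorem 5.1 cannot be dropped.
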